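# Solution Selection and Manifold Identification in Dual Averaging without a Unique Minimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized dual averaging (RDA) is known to identify the optimal manifold when the solution is a nondegenerate strong minimizer. We determine its behavior when the solutions form a bounded set $S$. We treat the standard weights $\beta_t=\gamma\sqrt t$, a Euclidean prox-function, and smooth convex losses with bounded gradients that are linear along a subspace and, in expectation, locally strongly convex across it. Logistic regression with bounded features is an example.

For every closed convex regularizer, the iterate approaches, in mean square, the projection onto $S$ of an explicit rescaled random walk. If the linear directions carry no noise, the iterates converge almost surely to the solution nearest the prox-center. If there is noise along $S$, they diverge almost surely, but converge in law to a projected Gaussian.

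Identification survives in both regimes. Suppose that the regularizer is polyhedral and the noise covers the curved directions. Then, for almost every prox-center, the iterate lies on the manifold of the solution it is tracking with probability tending to one, even if that solution is degenerate. When the linear directions carry no noise, the same holds for the group $\ell_1$ norm and, under a qualification condition, for the nuclear norm. Finally, when there is noise along $S$, no online algorithm with regret $o(\sqrt{t\log\log t})$ has convergent iterates.

**Keywords:** regularization, dual averaging, manifold identification, nonunique solutions, implicit bias.

## 1. Introduction

A regularizer is meant to give the solution of a learning problem some structure, such as a small support or a low rank. An online method is most useful when its iterates acquire that structure too. Lee and Wright (2012) proved that the RDA method of Nesterov (2009) and Xiao (2010) has this property. Their theorem requires the solution to be a strong minimizer, hence unique, and to be nondegenerate.

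One duplicated feature can defeat both hypotheses. The solutions of an $\ell_1$-regularized problem may then form a segment (see Tibshirani, 2013). Interior points of the segment use both copies of the feature. Its endpoints use one copy and are degenerate. We cannot speak of the optimal manifold until we know which solution the method selects, and regret bounds do not tell us. This paper answers the selection question and then the identification question.

### 1.1 Problem Setting and Regularized Dual Averaging

We consider
$$\min_{w\in\mathbb R^n}\ \phi(w):=f(w)+\Psi(w),\qquad f(w):=\mathbb E F(w;\xi),\tag{1}$$
with solution set $S$. Fix a prox-center $w_0\in\mathbb R^n$ and a first iterate $w_1\in\operatorname{dom}\Psi$, and let $h(w)=\frac12\|w-w_0\|^2$. RDA draws i.i.d. samples $\xi_t$, computes $g_t=\nabla F(w_t;\xi_t)$, and sets
$$w_{t+1}=\arg\min_w\Big\{\sum_{j\le t}\langle g_j,w\rangle+t\Psi(w)+\beta_th(w)\Big\}.\tag{2}$$
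Unless stated otherwise, $\beta_t=\gamma\sqrt t$ with $\gamma>0$. This choice gives $O(\sqrt t)$ regret.

### 1.2 Selection and Identification

Our standing hypotheses are Assumptions 1 and 2 below. They require $S$ to be bounded, and the loss to be smooth, linear along a subspace, and curved across it. Let $W_t$ be the accumulated gradient noise in that subspace, which is a random walk with i.i.d. steps. Define
$$\zeta_t:=w_0-W_t/\beta_t,\qquad u_t:=\Pi_S\zeta_t .\tag{3}$$
Thus $u_t$ is an exact solution of (1). We prove three results.

1. **Selection (Theorem 4).** For every closed convex $\Psi$, we have $w_{t+1}-u_t\to0$ in mean square. No quadratic growth, nondegeneracy, partial smoothness or constraint qualification is assumed. The iterates converge in probability exactly when there is no noise along $S$.

2. **Identification (Theorem 11).** Let $\Psi$ be polyhedral, and let the noise cover the curved directions. For almost every $w_0$, the iterate $w_{t+1}$ lies on the manifold of $u_t$ with probability tending to one. This gives the limiting probability of every sparsity pattern. When $W_t\equiv0$, the result also covers the group $\ell_1$ norm. It then covers the nuclear norm too, provided the Hessian is nonsingular or at least one solution is nondegenerate.

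3. **The cost of convergence (Theorem 12).** When there is noise along $S$, every online algorithm whose iterates converge has regret at least of order $\sqrt{t\log\log t}$ infinitely often. RDA with slightly larger weights matches this order up to an arbitrarily slowly growing factor.

The identification result holds in probability and carries no rate. It does not contain the theorem of Lee and Wright, which allows any partly smooth regularizer and needs no lower bound on the noise.

### 1.3 Related Approaches

Identification theory usually rests on nondegeneracy at the limit point (Hare and Lewis, 2004). This includes the almost sure results of Duchi and Ruan (2021) for a variant of dual averaging, and of Qiu et al. (2023) for a normal-map method. Without nondegeneracy, Fadili et al. (2019) and Díaz et al. (2026) confine the iterates to a union of manifolds. Exact recovery can be restored by an extra thresholding step (Facchinei et al., 1998; Xia et al., 2026). Our results concern the unmodified iterates (2).

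Selection of the nearest solution is well known for unregularized linear models (Gunasekar et al., 2018). It is also known for stochastic gradient methods with a vanishing Tikhonov weight that dominates the step length (Kassing et al., 2025). In RDA these two quantities have the same order, $t^{-1/2}$, and Theorem 4 shows that the conclusion then depends on the noise. Li et al. (2022) derive diffusions on manifolds of minimizers for smooth unconstrained SGD. Chao and Cheng (2019) study small-step limits of RDA over finite horizons.

Three ideas in the proofs are borrowed:

- Comparing the method with one of its earlier iterates comes from Shamir and Zhang (2013).
- Measuring the dual variable in the inverse Hessian norm comes from Flammarion and Bach (2017).
- Repeating a positive-probability estimate over many scales follows the pattern of Krylov and Safonov (1979).

### 1.4 Notation and Terminology

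Norms are Euclidean (Frobenius for matrices), except for the nuclear norm $\|\cdot\|_*$. For a closed convex set $A$, we write $\Pi_A$ for the projection, $N_A$ for the normal cone, and $\operatorname{ri}A$ for the relative interior. The subspace parallel to $S$ is $\mathcal L$. The pseudoinverse of $H$ is $H^+$.

We write $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$, so $w_{t+1}$ is $\mathcal F_t$-measurable. The letter $C$ denotes positive constants independent of $t$, and $o_P$ refers to convergence in probability.

## 2. Assumptions and Basic Results

### 2.1 Smoothness and Boundedness

**Assumption 1** *The function $\Psi$ is closed, proper and convex. Each $F(\cdot;\xi)$ is convex on $\mathbb R^n$ with an $L$-Lipschitz gradient, and $\|\nabla F(w;\xi)\|\le G$ on $\operatorname{dom}\Psi$. The function $f$ is finite, with $\nabla f=\mathbb E\nabla F$. The set $S$ is nonempty and bounded.*

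Fix $w^*\in S$, let $g^*=\nabla f(w^*)$, and define
$$\Delta(w):=\phi(w)-\phi(w^*),\quad \psi(w):=\Psi(w)-\Psi(w^*)+\langle g^*,w-w^*\rangle,\quad E:=\{w:\psi(w)=0\}.$$
Optimality and convexity give $0\le\psi\le\Delta$. Since $\phi$ is closed and convex and $S$ is compact, $\Delta(w)\to0$ implies $\operatorname{dist}(w,S)\to0$.

We write $\Delta_t=\Delta(w_t)$, and we use two noise sequences:
$$\omega_t:=g_t-\nabla f(w_t),\qquad \varepsilon_t:=\nabla F(w^*;\xi_t)-g^*.$$
The $\omega_t$ are bounded martingale differences. The $\varepsilon_t$ are bounded and i.i.d., with covariance $\Sigma$.

### 2.2 Curved and Linear Directions

**Assumption 2** *There is an orthogonal projector $P$, with complement $Q=I-P$, such that*
$$F(w;\xi)=\ell(Pw;\xi)+\langle c(\xi),w\rangle,\qquad c(\xi)\in\operatorname{ran}Q .$$
*Near $w^*$ the function $f$ has a Lipschitz Hessian, and $H:=\nabla^2f(w^*)$ satisfies $\operatorname{ran}H=\operatorname{ran}P$.*

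For logistic regression, $P$ projects onto the span of the features and $c=0$. The case $P=I$ is that of a nonsingular Hessian, and $P=0$ is that of a linear objective. Assumptions 1 and 2 are preserved when independent, bounded, centered noise is added to the gradients.

The random walk in (3) is
$$W_t:=\sum_{j\le t}Q(g_j-g^*)=\sum_{j\le t}Q\varepsilon_j .$$
It vanishes when $c$ is constant. By the central limit theorem, $\zeta_t$ converges in law to
$$\zeta\sim\mathcal N(w_0,\ \gamma^{-2}Q\Sigma Q).$$
Almost surely, every $\zeta_t$ lies in $\mathcal A:=w_0+\operatorname{ran}(Q\Sigma Q)$, the support of $\zeta$.

**Lemma 1** *Under Assumptions 1 and 2, $S=\{w\in E:Pw=Pw^*\}$. Moreover, with $x=P(w-w^*)$,*
$$\min(\|x\|^2,\|x\|)\le C\Delta(w),\qquad\|\nabla f(w)-g^*-Hx\|\le C\Delta(w).$$

**Proof** We have $\nabla f(w)=\nabla f(w^*+x)$ and
$$\Delta(w)-\psi(w)=f(w^*+x)-f(w^*)-\langle g^*,x\rangle .$$
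The right side is convex in $x$, and its Hessian at zero is positive definite on $\operatorname{ran}P$. It is therefore at least $\min(\|x\|^2,\|x\|)/C$. The Taylor remainder of the gradient is at most $C\min(\|x\|^2,\|x\|)$. All three claims follow. ■

### 2.3 Regularizers and Their Manifolds

For identification we consider two classes of regularizers.

**(A)** $\Psi$ is polyhedral. The manifold of $w$ is $\mathcal M(w):=\{w':\partial\Psi(w')=\partial\Psi(w)\}$. For the $\ell_1$ norm it records the sign pattern, and for a polyhedral constraint it records the active face.

**(B)** The variable splits into matrix blocks $w^{(b)}$, and $\Psi(w)=\sum_b\lambda_b\|w^{(b)}\|_*$ with $\lambda_b\ge0$. The manifold $\mathcal M(w)$ consists of the points whose penalized blocks have the same ranks as those of $w$. Single-column blocks give the group $\ell_1$ norm.

In both classes, the nondegeneracy condition $0\in\operatorname{ri}\partial\phi(u)$ holds at $u\in S$ exactly when $u\in\operatorname{ri}E$. By Lemma 1, it fails at every point of the relative boundary of $S$.

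**Lemma 2** *Let $\Psi$ be in class (B).*

*(i) For all $w$, $\operatorname{dist}(w,E)^2\le C\|w\|\psi(w)$.*

*(ii) Let $u\in E$, and let $A\subset\operatorname{ri}N_E(u)$ be compact. Then $\operatorname{prox}_{\eta\psi}(u+z)\in\mathcal M(u)$ whenever $\eta$ is large enough and $\operatorname{dist}(z,A)$ is small enough.*

*(iii) For the group $\ell_1$ norm, $E$ is polyhedral.*

**Proof** See Appendix A. ■

## 3. The Solution Selected by Dual Averaging

### 3.1 Convergence to the Solution Set

Up to a constant, the objective in (2) is
$$\Phi_t(w):=\sum_{j\le t}\langle g_j-g^*,w\rangle+t\psi(w)+\beta_th(w).$$
By strong convexity, for $u\in\operatorname{dom}\Psi$,
$$V_t(u):=\Phi_t(u)-\Phi_t(w_{t+1})+\psi(w_{t+1})\ \ge\ \tfrac12\beta_t\|u-w_{t+1}\|^2 .\tag{4}$$
For $t\ge2$ we also have $\Phi_{t-1}(w_{t+1})\ge\Phi_{t-1}(w_t)+\frac12\beta_{t-1}\|w_{t+1}-w_t\|^2$. Since $\|g_t-g^*\|\le2G$, this gives the usual one-step inequality
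$$V_t(u)-V_{t-1}(u)\le\langle g_t,u-w_t\rangle+\Psi(u)-\Psi(w_t)+\frac{2G^2}{\beta_{t-1}}+(\beta_t-\beta_{t-1})\big(h(u)-h(w_{t+1})\big).\tag{5}$$
Summing and using the convexity of $f$, we obtain for $1\le s\le t$
$$V_t(u)+\sum_{j=s+1}^t\big(\Delta_j-\Delta(u)\big)\le V_s(u)+\sum_{j=s+1}^t\langle\omega_j,u-w_j\rangle+C(\sqrt t-\sqrt s)+h(u)(\beta_t-\beta_s).\tag{6}$$

**Lemma 3** *Suppose that Assumption 1 holds. Let $\beta_t\ge\gamma\sqrt t$ be nondecreasing, with $\beta_t-\beta_{t-1}=O(t^{-1/2}\log t)$. Then every moment of $\|w_t\|$ and of $\beta_t^{-1}\sum_{j\le t}\Delta_j$ is bounded in $t$. Almost surely, $\sum_{j\le t}\Delta_j=O(t^{0.51})$ and $\operatorname{dist}(w_t,S)\to0$.*

**Proof** See Appendix B.1. ■

### 3.2 Tracking a Projected Random Walk

Inequality (6) suggests only that $V_t$ has order $\sqrt t$. By (4), locating the iterate within $S$ requires $o(\sqrt t)$.

**Theorem 4 (Selection)** *Suppose that Assumptions 1 and 2 hold and $\beta_t=\gamma\sqrt t$. Then $V_t(u_t)=o_P(\sqrt t)$ and*
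$$\mathbb E\,\big\|w_{t+1}-\Pi_S(w_0-W_t/\beta_t)\big\|^2\to0 .$$
*If $c$ is constant, then $w_t\to\Pi_Sw_0$ almost surely.*

**Proof** Let $x_t=P(w_t-w^*)$ and $y_t=-\sum_{j\le t}P(g_j-g^*)$. By Lemma 1,
$$y_t-y_{t-1}=-Hx_t-r_t-P\omega_t,\qquad r_t\in\operatorname{ran}P,\quad\|r_t\|\le C\Delta_t .\tag{7}$$
Up to a constant,
$$\Phi_t(w)=\tfrac12\beta_t\|w-\zeta_t\|^2-\langle y_t,w\rangle+t\psi(w).\tag{8}$$
The last two terms are constant on $S$. Hence $m_t:=V_t(u_t)$ is the minimum of $V_t$ over $S$. Since $\operatorname{dist}(\zeta_t,S)\le\|w_{t+1}-\zeta_t\|+\operatorname{dist}(w_{t+1},S)$, formula (8) yields
$$0\le m_t\le\langle y_t,x_{t+1}\rangle+C(\beta_t+\|W_t\|)\operatorname{dist}(w_{t+1},S).\tag{9}$$

*Step 1: $m_t$ is small on average.* The increments of $y_t$ are bounded, so (7) gives
$$\langle y_t,H^+y_t\rangle-\langle y_{t-1},H^+y_{t-1}\rangle\le-2\langle y_{t-1},x_t\rangle-2\langle H^+y_{t-1},r_t+\omega_t\rangle+C .$$
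We use the martingale strong law in this form: for $a>0$, a martingale whose predictable variation is almost surely $O(t^{2a})$ is almost surely $O(t^{a+0.01})$.

Lemmas 1 and 3 and the Cauchy–Schwarz inequality give $\sum_{j\le t}\|x_j\|=O(t^{0.76})$ almost surely. Hence $\|y_t\|=O(t^{0.76})$. Summing the last display therefore gives
$$\sum_{j\le t}\langle y_j,x_{j+1}\rangle\le O(t^{1.3})\quad\text{almost surely.}$$
Now sum (9). We have $\operatorname{dist}(w_j,S)\to0$ almost surely, and $\max_{j\le t}\|W_j\|/\sqrt t$ is bounded in probability. Thus
$$\sum_{j\le t}m_j=o_P(t^{3/2}).\tag{10}$$
If $c$ is constant, (10) holds almost surely.

*Step 2: $m_t$ cannot rise quickly.* Fix $\delta\in(0,1/2)$. By (10), some random $s\in[(1-\delta)t,t]$ has $m_s=o_P(\sqrt t)$. Inequality (6) holds pathwise, so we may take $u=u_s$ and obtain
$$m_t\le V_t(u_s)\le m_s+C\delta\sqrt t-\sum_{j=s+1}^t\langle\omega_j,x_j\rangle+\sum_{j=s+1}^t\langle Q\varepsilon_j,u_s-w_j\rangle .$$
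The iterates are almost surely bounded, so $\sum_{j\le t}\|x_j\|^2=O(t^{0.51})$. The first sum is therefore almost surely $o(\sqrt t)$.

The second sum is at most $C\|W_t-W_s\|+|\sum_{j=s+1}^t\langle Q\varepsilon_j,w_j\rangle|$. By Doob's inequality and Lemma 3, the maximum of this quantity over $s\in[(1-\delta)t,t]$ has $L^2$ norm at most $C\sqrt{\delta t}$.

Letting $\delta\downarrow0$ proves $m_t=o_P(\sqrt t)$. If $c$ is constant, the second sum vanishes and $m_t=o(\sqrt t)$ almost surely. The claims follow from (4) and the moment bounds of Lemma 3. ■

**Corollary 5 (Limit Law)** *Under the hypotheses of Theorem 4, $w_t$ converges in law to $\Pi_S\zeta$. If $\Sigma$ vanishes on $\mathcal L$, then $w_t\to\Pi_Sw_0$ in probability. Otherwise $w_t$ diverges almost surely. If $\Sigma$ is positive definite on $\mathcal L$, the set of cluster points of $w_t$ is almost surely all of $S$.*

**Proof** The first two claims are immediate. Choose $t_k$ growing so fast that $w_{t_k+1}-u_{t_k}\to0$ almost surely and $t_{k-1}/\sqrt{t_k}\to0$. The vectors $w_0-(W_{t_k}-W_{t_{k-1}})/\beta_{t_k}$ are independent, converge in law to $\zeta$, and differ from $\zeta_{t_k}$ by $o(1)$. By the second Borel–Cantelli lemma, almost surely $\zeta_{t_k}$ visits every nonempty relatively open subset of $\mathcal A$ infinitely often. Every point of $\Pi_S\mathcal A$ is therefore a cluster point.

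If $\Sigma$ does not vanish on $\mathcal L$, some direction $v$ of $\mathcal A$ is not orthogonal to $\mathcal L$. As $\tau\to\pm\infty$, the value $\langle v,\Pi_S(w_0+\tau v)\rangle$ tends to the maximum and the minimum of $\langle v,\cdot\rangle$ over $S$, and these differ. If $\Sigma$ is positive definite on $\mathcal L$, then $\Pi_S\mathcal A=S$. ■

## 4. Manifold Identification

Closeness to $u_t$ does not place the iterate on the manifold of $u_t$, which may be a degenerate solution. We show that the accumulated gradients act as a multiplier for the projection in (3), and that noise keeps this multiplier strictly inside a normal cone.

### 4.1 A Condition on the Prox-Center

In place of nondegeneracy, we require
$$\zeta-\Pi_S\zeta\ \in\ \operatorname{ri}N_E(\Pi_S\zeta)+\operatorname{ran}H\qquad\text{almost surely.}\tag{11}$$
Nondegeneracy is dictated by the data. Condition (11) involves $w_0$, which the user chooses.

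**Lemma 6** *Suppose that Assumptions 1 and 2 hold. If $H$ is nonsingular, then (11) holds for every $w_0$. If $E$ is polyhedral or $S$ meets $\operatorname{ri}E$, then (11) holds for Lebesgue-almost every $w_0$. In that case it holds for every $w_0$ if $\Sigma$ is positive definite on $\mathcal L$.*

**Proof** The first claim is trivial. For the others, Lemma 1 and the subdifferential sum rule (Rockafellar, 1970, Theorem 23.8) give $N_S=N_E+\operatorname{ran}H$ on $S$. Thus (11) says that $\zeta$ avoids
$$\mathcal Z=\{v: v-\Pi_Sv\notin\operatorname{ri}N_S(\Pi_Sv)\}.$$
Drusvyatskiy and Lewis (2011) prove that, for a closed proper convex $\varphi$ and almost every $v$, each minimizer $u$ of $\varphi-\langle v,\cdot\rangle$ satisfies $v\in\operatorname{ri}\partial\varphi(u)$. Applied to $\frac12\|\cdot\|^2$ restricted to $S$, this shows that $\mathcal Z$ is a null set. Fubini's theorem gives the second claim. The third follows because $\mathcal Z$ is invariant under translations by $\mathcal L^\perp$. ■

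**Assumption 3** *Condition (11) holds, and $\operatorname{ran}H\subset\operatorname{ran}\Sigma$. Either $\Psi$ is in class (A), or $\Psi$ is in class (B) and $c$ is constant.*

Assumptions 1–3 are in force for the rest of this section.

A *cell* is a nonempty relatively open set $\mathcal C\subset\mathcal A$ with three properties:

- On $\mathcal C$, the projection $\Pi_S$ agrees with an affine map $u(v)=u^\circ+Jv$.
- The cone $K=N_E(u(v))$ is the same for all $v\in\mathcal C$.
- For all $v\in\mathcal C$, we have $Q(v-u(v))\in Q(\operatorname{ri}K)$.

Finitely many cells carry the law of $\zeta$. In case (B), $\mathcal A=\{w_0\}$ is itself a cell. In case (A), $S$ is a polytope. For each face $S'$ of $S$, the set $\operatorname{ri}S'+\operatorname{ri}N_S(S')$ is open, and $\operatorname{ri}S'$ lies in the relative interior of a single face of $E$. The nonempty intersections of these open sets with $\mathcal A$ are cells, and by (11) they carry the law of $\zeta$.

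### 4.2 Stochastic Behavior of the Multiplier

Fix a cell and define
$$z_t:=y_t+\beta_t\big(\zeta_t-u(\zeta_t)\big).$$
Because $u(\cdot)$ is affine, $Qz_t\in Q(\operatorname{span}K)$ even when $\zeta_t\notin\mathcal C$. By (7),
$$z_t-z_{t-1}=-Hx_t-r_t-P\omega_t-(I-J)Q\varepsilon_t+O(t^{-1/2}).\tag{12}$$
The last term is deterministic, and the whole increment is bounded.

When $\zeta_t\in\mathcal C$, the optimality condition for (8) reads
$$z_t-\beta_t(w_{t+1}-u_t)\in t\,\partial\psi(w_{t+1}).\tag{13}$$
If in addition $\nu\in K$ and $Q\nu=Qz_t$, then
$$\langle z_t-\nu,x_{t+1}\rangle=\langle z_t-\nu,w_{t+1}-u_t\rangle\ge t\psi(w_{t+1})-\|\nu\|\operatorname{dist}(w_{t+1},E).\tag{14}$$
The right side vanishes if $w_{t+1}\in E$. In case (B) it is at least $-C\|w_{t+1}\|\|\nu\|^2/t$, by Lemma 2(i). The next lemma turns (14) into a bound on distances.

**Lemma 7** *Let $e_j\in\operatorname{ran}P$, for $j\ge s$, be adapted with bounded increments, and let $e_s$ be deterministic. Suppose that $e_j-e_{j-1}=-Hx_j+\mu_j+b_j$, where the $\mu_j$ are bounded martingale differences. For any stopping time $\tau\in[s,s+k]$,*
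$$\mathbb E\max_{s\le j\le\tau}\|e_j\|^2\le C\Big(\|e_s\|^2+k+\mathbb E\Big(\sum_{j=s+1}^\tau\|b_j\|\Big)^2+\mathbb E\sum_{j=s+1}^\tau\max\{0,-\langle e_{j-1},x_j\rangle\}\Big),$$
*where $C$ depends only on $H$ and the two bounds.*

**Proof** The increment of $\langle e_j,H^+e_j\rangle$ is at most $-2\langle e_{j-1},x_j\rangle+2\langle H^+e_{j-1},\mu_j+b_j\rangle+C$. Let $X$ be the left side of the claim. By Doob's inequality, the martingale terms contribute at most $C\sqrt{kX}$ to the expected maximum. The terms $b_j$ contribute at most $C\big(X\,\mathbb E(\sum\|b_j\|)^2\big)^{1/2}$. Solving the resulting inequality for $X$ proves the claim. ■

**Lemma 8** *Let $Z_1\subset\mathcal C$ be compact.*

*(i) In case (A), almost surely $w_t\in E$ for all large $t$. Put $a_t=z_t-\beta_t(w_{t+1}-u_t)$. Outside an event of probability $o(1)$, $\zeta_t\in Z_1$ implies $a_t\in N_E(w_{t+1})\subset K$.*

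*(ii) In case (B), $\mathbb E\max_{j\le t}\|z_j\|^2\le Ct$. Put $a_t=\Pi_Kz_t$.*

*In both cases, $\|z_t-a_t\|=o_P(\sqrt t)$.*

**Proof** (i) A polyhedral function has finitely many distinct subdifferentials. Hence the subgradients of $\psi$ outside $E$ are bounded away from zero. By (8), the vector $\big(y_t+\beta_t(\zeta_t-w_{t+1})\big)/t$ is a subgradient at $w_{t+1}$, and it tends to zero almost surely. This proves the first claim.

For $w\in E$ we have $\partial\psi(w)\subset N_E(w)$. If $w$ is also close to the compact set $u(Z_1)$, then $N_E(w)\subset K$, because inactive constraints remain inactive. Now apply (13) and Theorem 4.

(ii) Here $u_t=\hat w:=\Pi_Sw_0$. By (11), some $\nu^\circ\in K$ satisfies $Q\nu^\circ=Q(w_0-\hat w)$. Apply Lemma 7 to $e_j=z_j-\beta_j\nu^\circ$, with $e_0=0$. By (12), $\|b_j\|\le C(\Delta_j+j^{-1/2})$. By (14), $-\langle e_{j-1},x_j\rangle\le C\|w_j\|$. Lemma 3 then gives the moment bound.

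By (13), $\langle z_t/\beta_t-(w_{t+1}-\hat w),\,w-w_{t+1}\rangle\le0$ for all $w\in E$. Since $w_t\to\hat w$ almost surely, every cluster point of $z_t/\beta_t$ lies in $K$. Together with the moment bound, this gives $\operatorname{dist}(z_t,K)=o_P(\sqrt t)$. ■

Define the *depth* of a vector $z$ by
$$D(z):=\operatorname{dist}\big(\Pi_{\operatorname{span}K}\,z,\ (\operatorname{span}K)\setminus K\big).$$
If $K$ is a subspace, then $D=\infty$ and Theorem 10 below is trivial, so we exclude that case from its proof. Otherwise $D$ is 1-Lipschitz and positively homogeneous, and $D(a+a')\ge D(a)$ for $a,a'\in K$. A vector in $\operatorname{span}K$ lies in $\operatorname{ri}K$ exactly when its depth is positive.

Fix a compact $Z_1\subset\mathcal C$ and a constant $M$. A window $[s,s']\subset[t/2,t]$ of length $k=s'-s$ is *regular* if the following hold.

- **(W1)** We have $\zeta_s\in Z_1$ and $\|z_s-a-a'\|\le\sqrt k$, for some $a\in K$ with $\|a\|\le M\sqrt t$ and some $a'\in K\cap\operatorname{ran}P$. In case (B) we require $a'=0$.
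- **(W2)** For $s\le j<s'$, we have $\zeta_j\in\mathcal C$, $\operatorname{dist}(w_{j+1},S)\le1$ and $\sum_{i=s+1}^{j+1}\Delta_i\le\sqrt k$. In case (A) we also require $w_{j+1}\in E$.

The next lemma says that each window has a fixed chance of creating depth, and that a short window is unlikely to destroy it.

**Lemma 9** *There are positive constants $p,\delta_0,k_0,C$, depending on $Z_1$ and $M$, such that for $k_0\le k\le\delta_0t$,*
$$\mathbb P\big([s,s']\text{ is regular},\ D(z_{s'})<\sqrt k\ \big|\ \mathcal F_s\big)\le1-p,\tag{15}$$
$$\mathbb P\big([s,s']\text{ is regular},\ D(z_{s'})<\tfrac12D(z_s)\ \big|\ \mathcal F_s\big)\le Ck/D(z_s)^2 .\tag{16}$$

**Proof** See Appendix B.2. ■

**Theorem 10** *Under Assumptions 1–3, for every cell $\mathcal C$ and compact $Z\subset\mathcal C$,*
$$\lim_{\rho\downarrow0}\ \limsup_{t\to\infty}\ \mathbb P\big(\zeta_t\in Z,\ D(z_t)<\rho\sqrt t\big)=0 .$$

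**Proof** Fix $\epsilon>0$, and let $Z_1\subset\mathcal C$ be a compact neighborhood of $Z$ relative to $\mathcal A$. We first choose $M$.

In case (B), Lemma 8 provides $M$ with $\mathbb P(\max_{j\le t}\|z_j\|>M\sqrt t)\le\epsilon$. We use $a=a_s$ in (W1).

In case (A), write $K=\{B\alpha:\alpha\ge0\}$ for a matrix $B$. The polyhedron $\{\alpha\ge0:QB\alpha=q\}$ is the sum of its recession cone and the convex hull of its vertices, and the vertices have norm at most $C\|q\|$. Hence any $a_s\in K$ splits as $a+a'$, with $a\in K$, $a'\in K\cap\operatorname{ran}P$ and $\|a\|\le C\|Qa_s\|$. If $\zeta_s\in Z_1$ and $\|z_s-a_s\|\le\sqrt k$, this gives $\|a\|\le M\sqrt t$ for a constant $M$.

Next choose $N$ with $(1-p)^N\le\epsilon$, and then a small $\delta>0$. Put $s_i=t-\lfloor\delta^it\rfloor$ and $k_i=s_{i+1}-s_i$. Consider the $2N$ windows $[s_i,s_{i+1}]$ and $[s_{i+1},t]$, for $1\le i\le N$. Each has length at most $\delta t$ and at least a fixed multiple of $t$.

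*The windows are regular with high probability.* By Doob's inequality, outside an event of probability $C\delta$, the condition $\zeta_t\in Z$ implies $\zeta_j\in Z_1$ for all $j\in[s_1,t]$. For any one of the windows, (6) gives
$$\sum_{j=s+1}^{s'}\Delta_j\le V_s(u_s)+\sum_{j=s+1}^{s'}\langle\omega_j,u_s-w_j\rangle+C\sqrt{\delta k}.$$
By Theorem 4, the first term is $o_P(\sqrt k)$, and $\mathbb E\|u_s-w_j\|^2\le C\delta+o(1)$. The martingale thus has variance at most $(C\delta+o(1))k$. So the left side exceeds $\sqrt k$ with probability at most $C\delta+o(1)$. Lemmas 3 and 8 supply the remaining requirements. Altogether,
$$\mathbb P(\zeta_t\in Z,\text{ some window is not regular})\le\epsilon+CN\delta+o(1).$$

*Some scale creates lasting depth.* By (15) and successive conditioning, the probability that all windows are regular and $D(z_{s_{i+1}})<\sqrt{k_i}$ for every $i$ is at most $(1-p)^N\le\epsilon$. By (16), for each $i$, the probability that $[s_{i+1},t]$ is regular, $D(z_{s_{i+1}})\ge\sqrt{k_i}$ and $D(z_t)<\frac12\sqrt{k_i}$ is at most $C\delta$. Therefore
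$$\mathbb P\big(\zeta_t\in Z,\ D(z_t)<\tfrac12\sqrt{k_N}\big)\le2\epsilon+CN\delta+o(1).$$
Choose $\delta$ so that $CN\delta\le\epsilon$. Since $k_N/t$ has a positive limit, the theorem follows. ■

### 4.3 Identification

**Theorem 11 (Identification)** *Suppose that Assumptions 1–3 hold and $\beta_t=\gamma\sqrt t$. Then*
$$\mathbb P\big(w_{t+1}\in\mathcal M(u_t)\big)\to1 .$$
*Consequently, for each of the manifolds $\mathcal M$ of Section 2.3,*
$$\mathbb P(w_t\in\mathcal M)\to\mathbb P(\Pi_S\zeta\in\mathcal M).$$
*In case (A), if $\Sigma$ is positive definite on $\mathcal L$, this limit is positive for every manifold that meets $S$, and almost surely each such manifold is visited infinitely often.*

**Proof** Since $\zeta_t$ converges in law to $\zeta$, compact subsets of the finitely many cells contain $\zeta_t$ with limiting probability as close to one as we wish. It therefore suffices to work on an event $\{\zeta_t\in Z\}$, with $Z$ compact in one cell. By Theorem 10 and Lemma 8, after discarding a further event of arbitrarily small limiting probability, we have $a_t\in K$ and $D(a_t)\ge\rho\sqrt t$ for some $\rho>0$.

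In case (A), $a_t$ lies in $\operatorname{ri}N_E(u_t)$, so it exposes the smallest face $E'$ of $E$ containing $u_t$. Since also $a_t\in N_E(w_{t+1})$, we have $w_{t+1}\in E'$. By Theorem 4, $w_{t+1}$ is close to the compact set $u(Z)\subset\operatorname{ri}E'$, and hence lies in $\operatorname{ri}E'$. The function $\Psi$ is affine on $E'$, so $\partial\Psi$ is constant on $\operatorname{ri}E'$. Thus $w_{t+1}\in\mathcal M(u_t)$.

In case (B), we may also assume $\|a_t\|\le M\sqrt t$. Then $z_t/\beta_t$ is within $o_P(1)$ of a fixed compact subset of $\operatorname{ri}K$. By (13),
$$w_{t+1}=\operatorname{prox}_{(t/\beta_t)\psi}(u_t+z_t/\beta_t),$$
and Lemma 2(ii) applies.

The second claim follows because $\mathcal M(\Pi_Sv)$ is constant on each cell. If $\Sigma$ is positive definite on $\mathcal L$, every face of $S$ gives a nonempty cell, and hence has positive probability. For the last claim, use the subsequence in the proof of Corollary 5, chosen so that the probabilities $\mathbb P(w_{t_k+1}\notin\mathcal M(u_{t_k}))$ are summable. ■

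## 5. Convergence versus Regret

One might hope to remove the divergence in Corollary 5 by changing the algorithm. This cannot be done while keeping $O(\sqrt t)$ regret. Write
$$R_t(u):=\sum_{j\le t}\big[F(w_j;\xi_j)+\Psi(w_j)-F(u;\xi_j)-\Psi(u)\big].$$

**Theorem 12** *Suppose that Assumption 1 holds.*

*(i) Let $a,b\in S$ satisfy $\sigma^2:=\operatorname{Var}\big(F(a;\xi)-F(b;\xi)\big)>0$. Consider any algorithm that chooses $w_t\in\operatorname{dom}\Psi$ before seeing $\xi_t$. Almost surely on the event that $w_t$ converges,*
$$\limsup_{t\to\infty}\frac{\max\{R_t(a),R_t(b)\}}{\sqrt{2t\log\log t}}\ge\frac\sigma2 .$$

*(ii) Let $\beta_t>0$ be nondecreasing, with $\beta_t/\sqrt{t\log\log t}\to\infty$ and $\beta_t-\beta_{t-1}=O(t^{-1/2}\log t)$. Then RDA satisfies $R_t(u)\le C\beta_t$ for all $u\in S$, and $w_t\to\Pi_Sw_0$ almost surely.*

Under Assumption 2, $\sigma^2=\langle a-b,\Sigma(a-b)\rangle$. Part (i) thus applies exactly in the divergent case of Corollary 5.

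**Proof** (i) Let $F_j(w)=F(w;\xi_j)-f(w)$, which is $2G$-Lipschitz on $\operatorname{dom}\Psi$. For $u\in S$ and $q\in\operatorname{dom}\Psi$,
$$R_t(u)\ge\sum_{j\le t}\big(F_j(w_j)-F_j(q)\big)+\sum_{j\le t}\big(F_j(q)-F_j(u)\big).$$
Let $q$ range over a countable dense subset of $\operatorname{dom}\Psi$, and let $\epsilon>0$ be rational. If $w_t$ converges, some $q$ satisfies $\|w_j-q\|\le\epsilon$ for all large $j$.

Up to finitely many terms, the first sum is then the martingale $\sum_j\mathbf 1_{\{\|w_j-q\|\le\epsilon\}}(F_j(w_j)-F_j(q))$, whose increments are at most $2G\epsilon$. By the upper law of the iterated logarithm, its absolute value is eventually at most $C\epsilon\sqrt{t\log\log t}$.

For $u=a$ or $u=b$, the second sum is a centered random walk whose steps have standard deviation at least $\sigma/2$. Apply the law of the iterated logarithm to it, and let $\epsilon\downarrow0$.

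(ii) The regret bound follows by summing (5), as in Xiao (2010). For $\hat w=\Pi_Sw_0$, inequalities (4) and (5) give
$$\tfrac12\beta_t\|w_{t+1}-\hat w\|^2\le C\sqrt t+\sum_{j=2}^t\langle\omega_j,\hat w-w_j\rangle+\sum_{j=2}^t(\beta_j-\beta_{j-1})\big(h(\hat w)-h(w_{j+1})\big).$$
By Lemma 3, $\operatorname{dist}(w_j,S)\to0$. Hence the martingale is almost surely $O(\sqrt{t\log\log t})$, and $\limsup_j\big(h(\hat w)-h(w_j)\big)\le0$. The right side is therefore at most $o(\beta_t)$. ■

## 6. Examples

**Logistic regression.** Let $F(w;\xi)=\log(1+e^{-b\langle a,w\rangle})$, with bounded features $a$ and labels $b=\pm1$. Suppose that $S$ is nonempty and bounded, as it is when $\Psi$ is a norm. Assumptions 1 and 2 hold with $c=0$, whatever the dependencies among the features. By Theorem 4, RDA converges almost surely to the solution nearest $w_0$.

Suppose further that the label is not a deterministic function of the features. If $\Sigma d=0$, then $\langle\nabla F(w^*;\xi),d\rangle$ is almost surely constant. This quantity is $\langle a,d\rangle$ times a nonzero factor whose sign is $-b$, so the constant must be zero. Thus $\langle a,d\rangle=0$ almost surely, and $Hd=0$. This verifies $\operatorname{ran}H\subset\operatorname{ran}\Sigma$. For any data set, the same inclusion can be enforced by multiplying each sampled loss by an independent weight uniform on $\{0,2\}$.

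With $\ell_1$ or group $\ell_1$ regularization, Lemma 6 and Theorem 11 now apply for almost every $w_0$. The iterate has exactly the support, or the group support, of the nearest solution with probability tending to one.

**A duplicated feature.** Take an $\ell_1$-regularized logistic model with a nonsingular Hessian, and duplicate a feature whose optimal coefficient is $\alpha>0$. Then $S$ is a segment of length $\sqrt2\,\alpha$. With $w_0=0$, RDA converges to its midpoint.

Now add independent, bounded, centered noise of covariance $\sigma^2I$ to the gradients, with $\sigma>0$. The iterates no longer converge. By Theorem 11, the probability that both copies are in use tends to
$$\mathbb P\big(|\mathcal N(0,1)|<\gamma\alpha/(\sqrt2\,\sigma)\big).$$
The remaining probability is shared equally by the supports of the two degenerate endpoints.

**Condition (11) cannot be omitted.** Let $\Psi$ be the indicator of $[0,1]^2$, and let $w_0=0$. For $w=(p,q)$, take
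$$F(w;\xi)=\tfrac12(p-q)^2+\xi(p-q),$$
with $\xi$ uniform on $[-1,1]$. All hypotheses of Theorem 11 except (11) hold, and the selected solution is the vertex $0$. Each iterate after the first is the projection onto the square of a point $(\tau,-\tau)$, with $\tau\ne0$ almost surely. It therefore never lies on $\mathcal M(0)=\{0\}$.

## 7. Conclusion

Under Assumptions 1 and 2, RDA follows an explicit exact solution for every closed convex regularizer. That solution is fixed when there is no noise along the solution set, and it moves forever otherwise. Under Assumption 3, the iterate also has the structure of that solution with probability tending to one. A search restricted to the current manifold, as proposed by Lee and Wright, is then a search over a set that contains a minimizer.

We have not obtained a rate of identification. Losses outside Assumption 2, such as the hinge loss, also remain open at the standard weights.

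## Appendix A. Proofs: Nuclear and Group Norms

**Proof (Lemma 2)** All claims separate over blocks and are trivial for unpenalized ones. So let $\Psi=\lambda\|\cdot\|_*$ with $\lambda>0$. In suitable orthonormal bases,
$$\Gamma:=-g^*/\lambda=\operatorname{diag}(I_k,B),$$
where $B$ has spectral norm $\theta<1$. We have $\psi(w)=\lambda(\|w\|_*-\langle\Gamma,w\rangle)$.

Split unit vectors as $a=(a',a'')$ and $b=(b',b'')$, with $a',b'\in\mathbb R^k$. Then
$$1-a^\top\Gamma b\ge\tfrac12\|a'-b'\|^2+\tfrac12(1-\theta)\big(\|a''\|^2+\|b''\|^2\big)\ge\tfrac1C\big\|ab^\top-\operatorname{diag}(a'a'^\top,0)\big\|^2 .$$
Apply this to each term of a singular value decomposition $w=\sum_i\sigma_ia_ib_i^\top$. It shows that $E=\{\operatorname{diag}(X,0):X\succeq0\}$. For a single column, $E$ is a ray or a point, which proves (iii). It also gives
$$\operatorname{dist}(w,E)\le C\sum_i\sigma_i\sqrt{1-a_i^\top\Gamma b_i}\le C\sqrt{\|w\|_*\,\psi(w)},$$
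which is (i). Error bounds of this type are due to Zhou and So (2017).

For (ii), put $N=\eta\lambda$. The point $\operatorname{prox}_{\eta\psi}(Y)$ is obtained by soft-thresholding the singular values of $Y+N\Gamma$ at level $N$. Let $Y^s$ be the symmetric part of the leading $k\times k$ block of $Y$. First-order perturbation theory (Stewart and Sun, 1990) gives, as $N\to\infty$ and uniformly for bounded $Y$,
$$\sigma_i(Y+N\Gamma)-N\to\lambda_i(Y^s)\quad(i\le k),\qquad\sigma_i(Y+N\Gamma)-N\to-\infty\quad(i>k),$$
where $\lambda_i$ denotes the $i$th largest eigenvalue.

Let $u=\operatorname{diag}(X,0)$. A matrix $z$ lies in $\operatorname{ri}N_E(u)$ exactly when $z^sX=0$ and $z^s$ is negative definite on $\ker X$. Then $(u+z)^s$ is nonsingular, with exactly $\operatorname{rank}X$ positive eigenvalues. By compactness, its eigenvalues stay bounded away from zero for $z$ near $A$. This proves (ii). ■

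## Appendix B. Proofs: Properties of the RDA Iterates

### B.1 Convergence to the Solution Set

**Proof (Lemma 3)** Take $u=w^*$ and $s=1$ in (6). Since $V_1(w^*)\le C$,
$$\tfrac12\beta_t\|w_{t+1}-w^*\|^2+\sum_{j=2}^t\Delta_j\le C\beta_t+\sum_{j=2}^t\langle\omega_j,w^*-w_j\rangle .$$
Fix $q\ge2$, and let $A_t$ be the largest $L^{2q}$ norm of $\|w_j-w^*\|$ over $j\le t$. By Burkholder's inequality, the martingale has $L^q$ norm at most $C\sqrt t\,A_t$. Hence $A_{t+1}^2\le\max\{A_t^2,\,C(1+A_t)\}$, so $A_t$ is bounded. Both moment bounds follow.

High moments, Burkholder's inequality and the Borel–Cantelli lemma now give, almost surely, $\sum_{j\le t}\Delta_j=O(t^{0.51})$ and
$$\Big\|\sum_{j=s+1}^t\omega_j\Big\|+\Big|\sum_{j=s+1}^t\langle\omega_j,w_j\rangle\Big|=O\big(t^{0.01}\sqrt{t-s}\big)\quad\text{uniformly in }s<t.$$

Let $a$ minimize $\Delta_j$ over $[t-t^{0.8},t]$, and let $b$ minimize it over $[t-t^{0.6},t]$. Then $\Delta_a=O(t^{-0.29})$, so $w_a$ stays bounded. Apply (6) with $s=a-1$ and $u=w_a$. Since $V_{a-1}(w_a)=\psi(w_a)\le\Delta_a$, we obtain
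$$\sum_{j=a}^t(\Delta_j-\Delta_a)=O(t^{0.41}).$$
The summands are nonnegative. Either $\Delta_b=\Delta_a$, or the sum covers the whole shorter interval. In both cases $t^{0.6}\Delta_b=O(t^{0.41})$, and so $\operatorname{dist}(w_b,S)\to0$.

Finally, (6) with $s=b-1$ and $u=w_b$ gives $V_t(w_b)=O(t^{0.41})$. By (4), $w_{t+1}-w_b\to0$. ■

### B.2 Creating and Preserving Depth

**Proof (Lemma 9)** Condition on $\mathcal F_s$. We may assume (W1), since otherwise both probabilities are zero. We compare $z_j$ with a reference path in $K$, and we tilt the sampling distribution so that $z_j$ follows this path.

*Reference points.* Choose a linear map $T:\mathbb R^n\to\operatorname{span}K$ with $QTq=q$ for $q\in Q(\operatorname{span}K)$. By the definition of a cell, there is $a^\sharp\in\operatorname{ri}K$ with $Q\beta_sa^\sharp=Qz_s$. A choice of $a^\sharp$ at one value of $\zeta_s$ extends to nearby values by means of $T$. By compactness of $Z_1$, we may therefore assume $\|a^\sharp\|\le C$ and $D(a^\sharp)\ge1/C$.

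For $0\le\alpha\le\beta_s/\sqrt k$, put $\theta=\alpha\sqrt k/\beta_s$ and
$$\nu(\alpha):=a'+(1-\theta)\big(a+TQ(z_s-a)\big)+\theta\beta_sa^\sharp\ \in\ \operatorname{span}K .$$
This is affine in $\alpha$, and $Q\nu(\alpha)=Qz_s$. Since $\|Q(z_s-a)\|\le\sqrt k$, there is a constant $C_0$ such that
$$D(\nu(\alpha))\ge(\alpha/C_0-C_0)\sqrt k,\qquad\|\nu(\alpha)-z_s\|\le C_0(1+\alpha)\sqrt k .\tag{17}$$
In case (B), we also have $\|\nu(\alpha)\|\le C\sqrt t$.

*Reference path and tilt.* Given $\alpha_0\le\alpha_1$, let $v=\nu(\alpha_1)-\nu(\alpha_0)$, and suppose that $\|v\|\le k^{3/4}$. Since $Qv=0$, Assumption 3 gives $v\in\operatorname{ran}\Sigma$. Define
$$\nu_j:=\nu(\alpha_0)+\frac{j-s}{k}\,v+TQ(z_j-z_s),\qquad e_j:=z_j-\nu_j\in\operatorname{ran}P .$$

Under a new law $\mathbb P^v$, let $\xi_{s+1},\dots,\xi_{s'}$ be i.i.d., each with density $1-\langle\Sigma^+v,\varepsilon_j\rangle/k$ with respect to the original law. This density is positive for large $k$. We have $\mathbb E^v\varepsilon_j=-v/k$, so $Q\varepsilon_j$ remains centered. By (12) and Doob's inequality,
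$$\mathbb E^v\max_{s\le j\le s'}\|TQ(z_j-z_s)\|^2\le C_1k .\tag{18}$$

Since $\|\omega_j-\varepsilon_j\|\le2L\|x_j\|$, we also have
$$\mathbb E^v[\omega_j\mid\mathcal F_{j-1}]=-v/k+O(\|x_j\|\|v\|/k).$$
Hence, under $\mathbb P^v$, equation (12) gives $e_j-e_{j-1}=-Hx_j+\mu_j+b_j$, with bounded martingale differences $\mu_j$ and
$$\|b_j\|\le C\big(\Delta_j+t^{-1/2}+k^{-1/4}\|x_j\|\big).$$

Let $\tau$ be the first $j\in[s,s')$ at which $\nu_j\notin K$ or a condition of (W2) fails. Set $\tau=s'$ if there is none. This is a stopping time. Up to $\tau$ we have $\sum\Delta_j\le\sqrt k$, so $\sum\|x_j\|\le Ck^{3/4}$ by Lemma 1, and $\sum\|b_j\|\le C\sqrt k$.

By (14), $-\langle e_{j-1},x_j\rangle\le C$ for $s<j\le\tau$. In case (B) this uses $\|\nu_j\|\le C\sqrt t$, which holds because $W\equiv0$. Lemma 7 and (17) now give
$$\mathbb E^v\max_{s\le j\le\tau}\|e_j\|^2\le C_2(1+\alpha_0)^2k .\tag{19}$$
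The constants $C_1$ and $C_2$ do not depend on $\alpha_0$ or $\alpha_1$.

*Proof of (15).* Make the following choices in order:

1. Put $\lambda_1=2\sqrt{C_1}$, and choose $\alpha_0$ with $\alpha_0/C_0-C_0>\lambda_1$.
2. Put $\lambda_2=2\sqrt{C_2}\,(1+\alpha_0)$, and choose $\alpha_1\ge\alpha_0$ with $\alpha_1/C_0-C_0\ge\lambda_1+\lambda_2+1$.

Then $\|v\|\le C\sqrt k$. The requirements $\alpha_1\le\beta_s/\sqrt k$ and $\|v\|\le k^{3/4}$ hold if $\delta_0$ is small and $k_0$ is large.

By (18) and (19), with $\mathbb P^v$-probability at least $1/2$, the two maxima of norms are at most $\lambda_1\sqrt k$ and $\lambda_2\sqrt k$ respectively. On this event every $\nu_j$ has positive depth, and so lies in $K$. Thus either (W2) fails, or $\tau=s'$ and $D(z_{s'})\ge\sqrt k$.

The likelihood ratio of $\mathbb P^v$ has second moment $(1+\langle v,\Sigma^+v\rangle/k^2)^k\le C$. By the Cauchy–Schwarz inequality, the same event has probability at least $p=1/(4C)$ under the original law.

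*Proof of (16).* Take $\alpha_0=\alpha_1=0$, so that there is no tilt, and write $d=D(z_s)$. If $d\le6C_0\sqrt k$, the claim holds by enlarging $C$. Otherwise $\|\nu(0)-z_s\|\le d/6$.

By (18) and (19), outside an event of probability $Ck/d^2$, both maxima of norms are at most $d/6$. Then $D(\nu_j)\ge2d/3$ throughout the window. If the window is regular, it follows that $\tau=s'$ and $D(z_{s'})\ge d/2$. ■
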